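# RANDOM BATCH METHODS WITHOUT RESAMPLING: THE SHARP NUMBER OF PARTNERS PER PARTICLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random batch methods draw new interaction partners at every step. We ask how many different partners a particle must meet during an entire simulation for the joint law of all $n$ trajectories to be statistically indistinguishable from that of the fully interacting system. Let the forces be measurable and bounded by $M$, and put $\theta=M\sqrt{\alpha T}/\sigma$, where $\alpha T$ is the real time horizon and $\sigma$ is the diffusion strength. For fine time steps, the optimal average number of partners is $(1+o(1))\theta\sqrt{2\log n}$ when $1\lesssim\theta^2\ll\log n$, and $(1+o(1))\theta^2$ when $\log n\ll\theta^2\ll n$. The upper bounds hold in KL divergence and need no resampling: one sparse random graph is drawn at time zero, and its edges carry explicit positive weights that depend on the past. The lower bounds hold in total variation for all adaptive algorithms. A symmetric version of the method preserves Newton's third law.

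## 1. Introduction

A system of $n$ diffusing particles with pairwise forces involves about $n^2$ interactions. The random batch method (RBM) of Jin, Li and Liu [9] keeps a few random partners per particle and redraws them at each step, so that the errors average out in time. As the time step shrinks, every particle ends up meeting every other one.

Redrawing appears essential if one wants the correct joint law of the trajectories. Suppose half of the particles exert the force $+M$, the other half exert $-M$, and each particle keeps $B$ random partners forever. The variance of its displacement is then too large by the factor $1+\theta^2/B$. For fixed $\theta$, an observer of all $n$ particles detects this whenever $B\ll\sqrt n$.

We show that this error can be corrected with order $\sqrt{\log n}$ permanent partners. We also find the optimal constant, and prove that neither resampling nor adaptivity improves it.

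### 1.1. Random Batches and Random Graphs

Nagaraj [12] introduced indistinguishability of whole trajectories as a criterion for RBM. The covariance corrected method of that paper (CovRBM) achieves it with $B\gg(\alpha n)^{1/3}$ fresh partners per step on a fixed horizon. Das, Nagaraj and Raj [6] developed this analysis, and [16] gives a recent second order noise correction.

The rejection sampler of Chen, Chewi, Daskalakis and Rakhlin [3] samples Gaussian tilts to high accuracy from stochastic gradients. Applied to each step of a particle system, it reduces the number of fresh partners per step to a polylogarithm. All these methods use samples that are independent of the past. A retained batch loses this independence, since it has already influenced the trajectories.

A retained batch defines a diffusion on a random graph. Without correction, diverging degrees give the mean-field law of large numbers and large deviations [4, 13]. Mean-field fluctuations are proved in [5] for edge probabilities $p_n$ with $np_n^4\to\infty$, while bounded degrees lead to a different limit [14]. These results concern empirical measures. The example above shows that they cannot extend to the joint law when the degree is $o(\sqrt n)$. To our knowledge, neither a correction for a fixed graph nor the minimal number of distinct partners has been studied.

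### 1.2. The Frozen Random Batch Method

Our method, FrozenRBM, writes the Girsanov density of the full system as an average of martingales, each of which involves only the edges of one sparse graph. As long as such a martingale is positive, it is the density of a particle system on that graph. The threshold is the degree at which positivity can be maintained.

Several ingredients are classical: the Poisson estimator of an exponential [1], which also underlies [3]; Wick products [8]; the Heilmann–Lieb recursion [7]; and the projection of a drift onto the observed filtration [11]. Our long-horizon lower bound reduces sampling to estimation, in the spirit of [2].

**Remark 1.1.** As in [12], the observer sees the trajectories but not the batches. We count distinct interacting pairs and make no claim of optimal running time (see Remark 3.3). The lower bounds use forces that depend on labels and time, as the model of [12] permits. A particular smooth kernel may need fewer partners.

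### 1.3. Organization

Section 2 fixes the model, Section 3 derives the method, and Section 4 states the results. The upper bounds are proved in Section 5, with supporting lemmas in Section 6. Section 7 proves the lower bounds.

## 2. Notation and Problem Setup

For $n\ge2$, $i\in[n]$ and $0\le t<T$, consider

$$X^i_{t+1}=X^i_t+\alpha g^i_t(X^i_t)+\frac{\alpha}{n}\sum_{j=1}^nK^{ij}_t(X^i_t,X^j_t)+\sqrt\alpha\,\sigma Z^i_t. \tag{2.1}$$

The $Z^i_t$ are independent $\mathcal N(0,I_d)$ vectors. The forces are measurable and $\mathbb R^d$-valued, and $\|K^{ij}_t\|\le M$. We take $X_0$ to be deterministic; the upper bounds extend to random $X_0$ by conditioning. All parameters may depend on $n$, and

$$\theta:=M\sqrt{\alpha T}/\sigma .$$

**Edges.** We treat two settings together.

- In the *directed* setting, $E=[n]^2$, the edge $(i,j)$ acts on particle $i$, and we put $r=1$.
- In the *symmetric* setting, we assume $K^{ji}_t(y,x)=-K^{ij}_t(x,y)$. Then $E$ consists of the two-element subsets of $[n]$, each acting on both its members, and we put $r=2$.

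In both settings an edge acts on $r$ particles, and at most $n$ edges act on any particle.

**Path space.** Let $W=(W^1,\dots,W^n)$ be the canonical process on $C([0,1];\mathbb R^{nd})$, with Wiener measure and its usual filtration $(\mathcal F_s)$. Define positions as functions of $W$ by

$$X^i_{t+1}=X^i_t+\alpha g^i_t(X^i_t)+\sigma\sqrt{\alpha T}\,\big(W^i_{(t+1)/T}-W^i_{t/T}\big). \tag{2.2}$$

For $s\in[t/T,(t+1)/T)$, define $F^e_s\in\mathbb R^{nd}$ as follows. If $e$ acts on $i$ and its other endpoint is $j$, the $i$-th block is $K^{ij}_t(X^i_t,X^j_t)/M$. All other blocks vanish.

For a bounded progressively measurable $u$, let $P^u$ be the law whose density process with respect to Wiener measure solves $d\Lambda=\Lambda\langle u,dW\rangle$, $\Lambda_0=1$. By Girsanov's theorem [15], $W-\int u\,ds$ is a Brownian motion under $P^u$, and

$$\mathrm{KL}(P^u\|P^{u'})=\frac12\,\mathbb E_{P^u}\int_0^1\|u_s-u'_s\|^2ds. \tag{2.3}$$

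In particular, (2.2) has the law of (2.1) under $P^{\bar u}$, where

$$\bar u:=\frac\theta n\sum_{e\in E}F^e .$$

We also use the exponential martingale inequality [15]. A continuous martingale started at $0$, with total quadratic variation at most $v$, reaches the level $x>0$ with probability at most $\exp(-x^2/(2v))$.

## 3. The Frozen Random Batch Method (FrozenRBM)

### 3.1. Drawing the Batches

Fix a real $B>0$ and an integer $\Delta\ge B$, and put

$$p=B/n,\qquad \beta=\theta/B,\qquad I=\Delta\log(\Delta/B)-\Delta+B .$$

For a multiset $S$ of edges, let $\deg_iS$ count its elements acting on $i$. Copies of an edge are treated as distinct elements, and $S\pm e$ denotes adding or removing one copy. Call $S$ *admissible* if all its degrees are at most $\Delta$.

Give the edges independent Poisson($p$) multiplicities, condition on admissibility, and call the resulting law $\pi$. We draw $S\sim\pi$ once, at time zero. In the directed setting, each particle independently draws a truncated Poisson($B$) number of uniform partners.

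**Lemma 3.1.** *For every function $\Psi$,*

$$\sum_S\pi(S)\sum_{e\in S}\Psi(e,S)=p\sum_{e\in E}\ \sum_{S:\,S+e\text{ admissible}}\pi(S)\,\Psi(e,S+e). \tag{3.1}$$

*Moreover, $\mathbb E\deg_iS\le B$ and $\pi(\deg_iS=\Delta)\le\exp(-I)$.*

This is a conditioned form of the Mecke formula [10]. The lemmas of this section are proved in Section 6.

### 3.2. Choosing the Weights

For now let $b^e=\beta F^e$, so that the uncorrected method has drift $\sum_{e\in S}b^e$. Define

$$a^e_s=\int_0^s\langle b^e,dW\rangle,\qquad c^{ef}_s=\int_0^s\langle b^e_{s'},b^f_{s'}\rangle\,ds' .$$

A *matching* $\mathfrak m$ of $S$ is a collection of disjoint pairs of elements of $S$. Put

$$D^S=\sum_{\mathfrak m}\ \prod_{\{e,f\}\in\mathfrak m}(-c^{ef})\prod_{e\text{ unmatched}}(1+a^e). \tag{3.2}$$

This polynomial is affine in each $a^e$. For distinct elements $e,f$ it satisfies $\partial_{a^e}D^S=D^{S-e}$ and $\partial_{c^{ef}}D^S=-\partial_{a^e}\partial_{a^f}D^S$. The finite variation terms in Itô's formula therefore cancel, and

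$$dD^S=\sum_{e\in S}D^{S-e}\langle b^e,dW\rangle,\qquad D^S_0=1. \tag{3.3}$$

While $D^S$ is positive, it is thus the density process of the drift

$$u^S=\sum_{e\in S}w^{S,e}\,b^e,\qquad w^{S,e}:=D^{S-e}/D^S. \tag{3.4}$$

FrozenRBM runs $W$ with this drift and outputs the positions (2.2), which we denote by $\hat X$. In physical terms, the batch average $\frac1B\sum_jK^{ij}$ becomes $\frac1B\sum_jw^{ij}K^{ij}$.

In the directed setting, $c^{ef}=0$ unless $e$ and $f$ act on the same particle. Hence $D^S$ factors over particles, and each particle computes its weights from its own increments and the forces of its own partners. In the symmetric setting the weights are not local. Both ends of an edge use the same weight, however, so the interaction forces always sum to zero.

### 3.3. Keeping the Weights Positive

**Lemma 3.2.** *Let $S$ be a finite set, $a\in\mathbb R^S$, and $c$ a positive semidefinite matrix indexed by $S$. Define $D^S$ and $w^{S,e}$ by (3.2) and (3.4).*

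1. *Suppose $1+a^e\ge\ell>0$ and $\sum_{f\ne e}|c^{ef}|\le\ell^2/4$ for all $e$. Then $D^S>0$ and $0<w^{S,e}\le2/\ell$.*
2. *For each $\kappa\in(0,1)$ there are $h_0\in(0,1)$ and $C_0>0$ with the following property. Suppose $c^{ee}\le\beta^2$ for all $e$, and $|S|\beta^2\le\kappa$. Put $h=\max_e|a^e-\sum_{f\in S}c^{ef}|$. If $h,\beta\le h_0$, then $D^S>0$ and $|w^{S,e}-1|\le C_0(h+\beta)\le1/2$.*

The two parts lead to two versions of the method.

**Option I (either setting).** Put $\ell=2\beta\sqrt{r\Delta}$ and assume $\ell<1$. Let $\rho_e$ be the first time at which $1+\beta\int_0^s\langle F^e,dW\rangle=\ell$. We cut the edge at that time, by using

$$b^e_s=\beta F^e_s\,\mathbf 1\{s<\rho_e\}$$

throughout Section 3.2. Then $1+a^e\ge\ell$ at all times. For admissible $S$ we also have $\sum_{f\in S-e}|c^{ef}|\le r\Delta\beta^2=\ell^2/4$. Part 1 shows that the weights remain positive and bounded. We set $\tau_S=\infty$.

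**Option II (directed setting, long horizons).** Fix $\eta\in(0,1)$ and $B\ge(1+\eta)\theta^2$, and take $\Delta=\lfloor(1+\eta/2)B\rfloor$. Then

$$\Delta\beta^2\le\kappa:=\frac{1+\eta/2}{1+\eta},\qquad \beta^2\le1/B .$$

Assume $B$ is large enough that $\beta\le h_0$ and $\Delta\ge B$. Keep $b^e=\beta F^e$, and for every $e\in E$ put

$$h^{S,e}=a^e-\sum_{f\in S}c^{ef}.$$

Each particle uses (3.4) until $|h^{S,e}|$ reaches $h_0$ for some edge in its batch. Afterwards its interaction drift is zero. Part 2, applied to that batch, shows that all weights in use lie in $[1/2,3/2]$. Let $\tau_S$ be the first time any particle stops, with $\tau_S=\infty$ if none does.

**Remark 3.3.** The method evaluates at most $nB$ forces per step in expectation. In the directed setting, each particle follows a $d$-dimensional SDE between grid times, and this needs no new force evaluations. We treat this transition as exact and do not analyze its numerical solution. Evaluating the weights of a batch of size $k$ takes $O(k2^k)$ operations by the recursion (6.1). For the parameters in Corollary 4.4 with $\theta^2=o(\log n)$, this is $n^{o(1)}$ in expectation.

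## 4. Assumptions and Results

We assume nothing beyond Section 2. The two upper bounds do not depend on $d$, and they depend on $\alpha$ and $T$ only through $\theta$.

**Theorem 4.1.** *Let $L>0$ and suppose that*

$$B\ge r\theta^2+2\theta\sqrt{r\Delta}+\theta\sqrt{2rL}. \tag{4.1}$$

*Then the trajectories of FrozenRBM with Option I satisfy*

$$\mathrm{KL}\big((\hat X^i_t)_{i,t}\,\big\|\,(X^i_t)_{i,t}\big)\le\frac{n\theta^2}{2}\big[\exp(-L)+r\exp(-I)\big].$$

**Theorem 4.2.** *For each $\eta\in(0,1)$ there are $c_\eta,B_\eta>0$ such that, whenever $B\ge\max\{(1+\eta)\theta^2,B_\eta\}$, FrozenRBM with Option II satisfies*

$$\mathrm{KL}\big((\hat X^i_t)_{i,t}\,\big\|\,(X^i_t)_{i,t}\big)\le n^3\exp(-c_\eta B).$$

For the converse, a *simulator* is any randomized algorithm that knows all the data of (2.1) except the interaction forces. It may adaptively *open* pairs $(i,j)$, and opening a pair reveals the entire functions $(K^{ij}_t)_{t<T}$. It then outputs trajectories $\hat X$. Its computation is unrestricted and need not proceed forward in time. Let $N$ be the number of pairs it opens.

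**Theorem 4.3.** *Fix $\eta\in(0,1)$ and let $n\to\infty$. Suppose that one of the following holds.*

- *(a) $B_0=\theta\sqrt{2\log n}\to\infty$, $\ \theta^2\le\frac18\log n$, and $dT/\log n\to\infty$.*
- *(b) $B_0=\theta^2\to\infty$ and $\theta^2=o(n)$.*

*If a simulator always has $N\le(1-\eta)nB_0$, then $\sup_K\mathrm{TV}(\hat X,X)\to1$, where the supremum is over forces bounded by $M$, with $g=0$ and $X_0=0$. If the bound on $N$ holds only in expectation, then $\liminf_n\sup_K\mathrm{TV}(\hat X,X)\ge\eta$.*

**Corollary 4.4 (Sharp threshold).** *In the directed setting, suppose that $\theta$ is bounded away from zero, $\theta^2=o(n)$, and $dT/\log n\to\infty$. Put*

$$B_*=\max\{\theta\sqrt{2\log n},\ \theta^2\}.$$

*If $\theta^2/\log n$ tends to $0$ or to $\infty$, then for every $\eta\in(0,1)$:*

1. *FrozenRBM with $B=(1+\eta)B_*$ has KL error tending to $0$, uniformly over the forces.*
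2. *Every simulator opening at most $(1-\eta)nB_*$ pairs has worst-case total variation error tending to $1$.*

*With no condition on $\theta^2/\log n$, these statements hold with a universal constant $C$ in place of $1+\eta$, and with $1/5$ in place of $1-\eta$.*

We do not determine the constant in the window $\theta^2\asymp\log n$.

**Remark 4.5.** For $\log n\ll B\ll n$, a batch of size $B$ can be kept for real time $(1-o(1))\sigma^2B/M^2$, and for no longer in the worst case. CovRBM needs the batch noise of one step to be smaller than the Brownian noise, that is, $\alpha M^2/(\sigma^2B)<1$. Our threshold is the same inequality with the step $\alpha$ replaced by the whole horizon.

**Remark 4.6.** The upper bounds use only that the $F^e$ are progressively measurable with blocks of norm at most one. They therefore also hold for the full paths of the continuous time system with bounded measurable $K$ and Lipschitz $g$. One replaces (2.2) by the strong solution driven by $W$.

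**Remark 4.7.** In the symmetric setting, the proof of Corollary 4.4 shows that $B=(2+\eta)\theta\sqrt{\log n}$ suffices when $\theta^2=o(\log n)$, and that $B=CB_*$ always suffices. The order is again optimal. The forces in Section 7 do not depend on positions, so they can be placed between two halves of the system together with their reactions. The first half is then a directed instance with parameters $n/2$ and $\theta/2$.

The proofs rest on two ideas.

*Averaging the drift.* An observer who does not know $S$ sees the posterior mean of $u^S$. The posterior is proportional to $\pi(S)D^S$, which cancels the denominator in (3.4). Formula (3.1) then returns the full drift, apart from cut edges and full batches.

*Unseen forces.* A particle with $k$ partners misses a force exerted by a small fraction $\delta$ of the population with probability about $\exp(-\delta k)$. That force should suppress an opposing fluctuation of $R$ standard deviations by the factor $\exp(-\delta\theta R)$. Among $n$ particles, fluctuations with $R\approx\sqrt{2\log n}$ are visible. This suggests $k\ge\theta\sqrt{2\log n}$, which Section 7 makes rigorous.

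## 5. Proof of the Upper Bounds

Let $Q$ be the joint law of $(S,W)$ under the method. Let $\Lambda^S$ be the density process of $P^{u^S}$, and put $\Lambda=\sum_S\pi(S)\Lambda^S$, a finite sum. By Bayes' formula, the posterior probability of $S$ given $\mathcal F_s$ is $\pi(S)\Lambda^S_s/\Lambda_s$. Consequently

$$d\Lambda=\Lambda\langle\tilde u,dW\rangle,\qquad \tilde u_s:=\mathbb E_Q[u^S_s\mid\mathcal F_s],$$

so $W$ has law $P^{\tilde u}$ under $Q$. Data processing and (2.3) give

$$\mathrm{KL}(\hat X\|X)\le\frac12\sum_{i=1}^n\int_0^1\mathbb E_Q\|\tilde u^i_s-\bar u^i_s\|^2ds. \tag{5.1}$$

**Lemma 5.1.** *Under either option,*

$$\mathbb E_Q\Big[\sum_{e\in S}w^{S,e}_sb^e_s\,\mathbf 1\{s<\tau_S\wedge\tau_{S-e}\}\,\Big|\,\mathcal F_s\Big]=p\sum_{e\in E}b^e_s\,Q\big(S+e\text{ admissible},\ s<\tau_S\wedge\tau_{S+e}\,\big|\,\mathcal F_s\big).$$

*Proof.* By (3.3), $D^S$ and $\Lambda^S$ solve the same linear equation up to $\tau_S$, so they agree up to that time. On $\{s<\tau_S\wedge\tau_{S-e}\}$ we therefore have $\Lambda^S_sw^{S,e}_s=D^{S-e}_s=\Lambda^{S-e}_s$. The left side thus equals

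$$\frac1{\Lambda_s}\sum_S\pi(S)\sum_{e\in S}\Lambda^{S-e}_s\,b^e_s\,\mathbf 1\{s<\tau_S\wedge\tau_{S-e}\}.$$

Apply (3.1), and then Bayes' formula once more. ∎

**Proof of Theorem 4.1.** Condition (4.1) implies $\ell<1$. Since $\tau_S=\infty$ and $p\beta=\theta/n$, Lemma 5.1 gives

$$\tilde u_s=\frac\theta n\sum_{e\in E}q^e_sF^e_s,\qquad q^e_s:=\mathbf 1\{s<\rho_e\}\,Q(S+e\text{ admissible}\mid\mathcal F_s)\in[0,1].$$

Hence $\|\tilde u^i_s\|\le\theta$, and by Cauchy–Schwarz,

$$\|\tilde u^i_s-\bar u^i_s\|^2\le\frac{\theta^2}{n}\sum_{e\text{ acting on }i}(1-q^e_s). \tag{5.2}$$

If $S+e$ is not admissible, one of the $r$ particles on which $e$ acts has degree $\Delta$. By Lemma 3.1,

$$\mathbb E_Q(1-q^e_s)\le Q(\rho_e\le1)+r\exp(-I).$$

Under $P^{\tilde u}$, the process $\beta\int\langle F^e,dW\rangle$ is a martingale with quadratic variation at most $r\beta^2$, plus a term of absolute value at most $r\beta\theta$. Condition (4.1) says that $1-\ell-r\beta\theta\ge\beta\sqrt{2rL}$. The exponential martingale inequality now gives $Q(\rho_e\le1)\le\exp(-L)$. Substitute these bounds into (5.2) and (5.1). ∎

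**Proof of Theorem 4.2.** Put $\zeta=h_0\exp(-C_0)/4$. Take $B_\eta$ large enough that $\beta\le\zeta$ and $\Delta\ge(1+\eta/4)B$. Given $S$, the process $\tilde W=W-\int u^Sds$ is a Brownian motion. Let $\mathcal G$ be the event that all degrees are less than $\Delta$ and

$$\max_{e\in E}\ \sup_{s\le1}\Big|\int_0^s\langle b^e,d\tilde W\rangle\Big|\le\zeta .$$

Lemma 3.1 and $\beta^2\le1/B$ give, for some $c'>0$ depending only on $\eta$,

$$Q(\mathcal G^c)\le n\exp(-I)+2n^2\exp(-\zeta^2B/2)\le3n^2\exp(-c'B).$$

For $s\le\tau_S\wedge1$ and every $e\in E$,

$$h^{S,e}_s=\int_0^s\langle b^e,d\tilde W\rangle+\int_0^s\sum_{f\in S}(w^{S,f}-1)\langle b^e,b^f\rangle\,ds' .$$

Put $H_s=\max_{e\in E}|h^{S,e}_s|$, and note that $\sum_{f\in S}|\langle b^e,b^f\rangle|\le\Delta\beta^2\le1$. On $\mathcal G$, Lemma 3.2(2) yields

$$H_s\le\zeta+C_0\int_0^s(H_{s'}+\beta)\,ds' .$$

By Gronwall's lemma, $H_s+\beta\le2\zeta\exp(C_0)=h_0/2$. Continuity then forces $\tau_S=\infty$. Adding or removing one edge changes each $h^{S,f}$ by at most $\beta^2\le\beta$. So on $\mathcal G$ every $S+e$ is admissible, and all the times $\tau_{S+e}$ and $\tau_{S-e}$ are infinite.

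Thus all indicators in Lemma 5.1 equal one on $\mathcal G$. Off $\mathcal G$, the sum on its left side differs from $u^S_s$ by at most $\frac32\Delta\beta\le3\theta$ in each block. Its right side differs from $\bar u_s$ by at most $\theta\,Q(\mathcal G^c\mid\mathcal F_s)$ in each block. Hence

$$\|\tilde u^i_s-\bar u^i_s\|\le4\theta\,Q(\mathcal G^c\mid\mathcal F_s).$$

By (5.1), the divergence is at most $8n\theta^2Q(\mathcal G^c)\le24n^3B\exp(-c'B)$. Take $c_\eta=c'/2$ and enlarge $B_\eta$. ∎

**Proof of Corollary 4.4.** First let $\theta^2=o(\log n)$. In either setting, take

$$B=(1+\eta)\theta\sqrt{2r\log n},\qquad L=(1+\eta)\log n,\qquad\Delta=\lceil\eta^2(\log n)/16\rceil .$$

The right side of (4.1) is at most $\big(1+\frac\eta2+\frac{\eta}{2\sqrt2}+o(1)\big)\theta\sqrt{2r\log n}$, which is eventually less than $B$. Since $B=o(\Delta)$, we have $I/\log n\to\infty$. Theorem 4.1 bounds the divergence by $\theta^2n^{-\eta}$ for large $n$.

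If $\theta^2/\log n\to\infty$, apply Theorem 4.2.

For general $\theta$, take $B=CB_*$, $L=2\log n+\theta^2$ and $\Delta=\lceil8B+L\rceil$. Then $I\ge\Delta\ge L$. The right side of (4.1) is $O(\sqrt C\,B_*)$, so (4.1) holds for a large universal $C$. The divergence is at most $\frac32n\theta^2\exp(-L)\le1/n$.

The lower bounds follow from Theorem 4.3. For the constant $1/5$, use (a) when $\theta^2\le\frac18\log n$. Otherwise use (b), noting that $B_*\le4\theta^2$. ∎

## 6. Technical Lemmas

**Proof of Lemma 3.1.** Write $S_e$ for the multiplicity of $e$. On admissible multisets, $\pi(S)$ is proportional to $\prod_ep^{S_e}/S_e!$. Removing an edge preserves admissibility. Hence $(S_e+1)\pi(S+e)=p\,\pi(S)$ whenever $S+e$ is admissible, which proves (3.1).

Let $\phi(z)=\mathbb E z^{\deg_iS}$ for $z\ge1$. Apply (3.1) with $\Psi(e,S)=z^{\deg_iS-1}\mathbf 1\{e\text{ acts on }i\}$ to get $\phi'(z)\le B\phi(z)$. At $z=1$ this bounds the mean degree. Integration gives $\phi(z)\le\exp(B(z-1))$, and Markov's inequality at $z=\Delta/B$ gives the last claim. ∎

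**Proof of Lemma 3.2(1).** Sorting matchings by the partner of $e$ gives

$$D^S=(1+a^e)D^{S-e}-\sum_{f\in S-e}c^{ef}D^{S-e-f}. \tag{6.1}$$

The hypotheses pass to subsets, and $D^\emptyset=1$. By induction on $|S|$, we have $D^{S-e}>0$ and

$$\frac{D^S}{D^{S-e}}=1+a^e-\sum_{f\in S-e}c^{ef}w^{S-e,f}\ge\ell-\frac{\ell^2}{4}\cdot\frac2\ell=\frac\ell2 .\qquad ∎$$

**Proof of Lemma 3.2(2).** Constants $C$ in this proof depend only on $\kappa$. Write $c^{ef}=\langle v_e,v_f\rangle$ with $\|v_e\|\le\beta$, and let $G$ be a standard Gaussian vector. Wick's formula for Gaussian moments gives

$$D^S=\mathbb E\prod_{e\in S}\big(1+a^e+\mathrm i\langle v_e,G\rangle\big).$$

We move this integral to a saddle point.

Put $\kappa'=(1+\kappa)/2$ and $\varepsilon=2h/(1-\kappa)$. Choose $h_0$ so small that $\varepsilon\le1/2$ and $\kappa/(1-\varepsilon)^2\le\kappa'$. On the cube $\max_e|y_e-1|\le\varepsilon$, consider the map with coordinates $1+a^e-\sum_fc^{ef}/y_f$. Each coordinate differs from $1$ by at most

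$$h+\sum_f|c^{ef}|\,|1-1/y_f|\le h+\kappa'\varepsilon=\varepsilon .$$

Brouwer's theorem provides a fixed point $y$. With $z=\sum_fv_f/y_f$, we have $y_e=1+a^e-\langle v_e,z\rangle$.

For any polynomial $P$, shifting the contour gives

$$\mathbb EP(\mathrm iG)=\exp(\|z\|^2/2)\,\mathbb E\big[\exp(-\mathrm i\langle z,G\rangle)\,P(\mathrm iG-z)\big].$$

Define

$$\xi_e=\langle v_e,G\rangle/y_e,\qquad \Phi=\prod_e(1+\mathrm i\xi_e)\exp(-\mathrm i\xi_e),\qquad A=\exp(\|z\|^2/2)\prod_ey_e>0 .$$

Since $\sum_e\xi_e=\langle z,G\rangle$, we obtain

$$D^S=A\,\mathbb E\Phi,\qquad D^{S-e}=\frac A{y_e}\,\mathbb E\frac{\Phi}{1+\mathrm i\xi_e}. \tag{6.2}$$

We have $1\le|\Phi|\le\exp(\frac12\sum_e\xi_e^2)$. The quadratic form $\sum_e\xi_e^2$ has nonnegative eigenvalues $\lambda_k$ with sum at most $\kappa'$. Fix $q>1$ with $q\kappa'<1$. Then

$$\mathbb E|\Phi|^q\le\prod_k(1-q\lambda_k)^{-1/2}\le(1-q\kappa')^{-1/2}.$$

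The phase of $\Phi$ is $\varphi=\sum_e(\arctan\xi_e-\xi_e)$, so $|\varphi|\le\frac13\sum_e|\xi_e|^3$. Its norm in $L^{q/(q-1)}$ is at most $C|S|\beta^3\le C\beta$. Hölder's inequality now gives

$$\big|\mathbb E\Phi-\mathbb E|\Phi|\big|\le\mathbb E|\Phi\varphi|\le C\beta,\qquad\Big|\mathbb E\frac{\Phi}{1+\mathrm i\xi_e}-\mathbb E\Phi\Big|\le\mathbb E|\Phi\xi_e|\le C\beta .$$

By (6.2), $\mathbb E\Phi$ is real, so it is at least $1/2$ once $h_0$ is small. Hence $D^S>0$ and $|y_ew^{S,e}-1|\le C\beta$. Since $|y_e-1|\le\varepsilon$, it follows that $|w^{S,e}-1|\le C_0(h+\beta)$. Finally, decrease $h_0$ so that $2C_0h_0\le1/2$. ∎

The last lemma is a moderate deviation estimate needed in Section 7.

**Lemma 6.1.** *Fix $\delta\in(0,1)$, let $m/\log n\to\infty$, and put $R=(1-\delta)\sqrt{2\log n}$. For $v$ uniform on $\{\pm m^{-1/2}\}^m$, define*

$$q(y)=\mathbb P_v(\langle y,v\rangle\le-R),\qquad\mathcal Y=\{y\in\mathbb R^m:q(y)\ge n^{-1+\delta}\}.$$

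*Then the standard Gaussian measure of $\mathcal Y$ tends to one.*

*Proof.* With probability tending to one, a Gaussian vector $y$ satisfies $|\sum_ky_k^2-m|\le m^{2/3}$ and $\sum_ky_k^4\le4m$. The estimates below are uniform over such $y$.

Fix $\lambda\in(1-\delta,\sqrt{1-\delta})$ and put $R'=\lambda\sqrt{2\log n}$, so that $R'^2=o(m)$. Tilt the law of $v$ by $\exp(-R'\langle y,v\rangle)$. Since $\log\cosh x=x^2/2+O(x^4)$, the normalizing constant is

$$\prod_k\cosh(R'y_k/\sqrt m)=\exp\big((1+o(1))R'^2/2\big).$$

Since $\tanh x=x+O(|x|^3)$, the tilted mean of $\langle y,v\rangle$ is $-(1+o(1))R'$. Its tilted variance is at most $2$. With tilted probability at least $1/2$, it lies within $2$ of its mean, and hence below $-R$. Undoing the tilt gives

$$q(y)\ge\tfrac12\exp\big(-(1+o(1))R'^2/2\big)=n^{-\lambda^2-o(1)}\ge n^{-1+\delta}.\qquad ∎$$

## 7. Lower Bounds for Adaptive Simulators

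We now prove Theorem 4.3. In each case we construct a random instance, and a set $\mathcal A$ of trajectories depending on it, such that every simulator satisfies

$$\mathbb P(X\in\mathcal A)\to1,\qquad\mathbb P\big(\hat X\in\mathcal A,\ N\le(1-\eta)nB_0\big)\to0. \tag{7.1}$$

The total variation error, averaged over instances, is then at least $\mathbb P(N\le(1-\eta)nB_0)-o(1)$. This proves the first assertion. For the second, use (7.1) with a small $\eta'$ in place of $\eta$, apply Markov's inequality to $N$, and let $\eta'\to0$.

In both constructions the forces do not depend on positions, and the *rows* $(K^{ij})_{j\in[n]}$, together with their hidden parameters, are independent. Let $N_i$ be the number of pairs opened in row $i$. Let $\mathcal H$ be generated by the simulator's randomness and the answers it receives, so that $\hat X$ and the $N_i$ are $\mathcal H$-measurable.

Once the simulator's randomness is fixed, the instances producing a given transcript are exactly those with the recorded values at the opened pairs. Given $\mathcal H$, the rows are therefore independent, and each is conditioned only on its own opened entries.

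### 7.1. Proof in Case (a)

Choose $\delta\in(0,1/4)$ so small that

$$\frac{1-\eta}{(1-\delta)^2(1-2\delta)}\le1-3\delta. \tag{7.2}$$

Put $m=dT$, and take $R$, $q$ and $\mathcal Y$ from Lemma 6.1. The hypotheses give $\theta R\to\infty$ and $\theta R\le\frac12\log n$.

*The instance.* Let $\chi_i$ and $\xi_{ij}$ be Bernoulli($\delta$), and let $v_i$ be uniform on $\{\pm m^{-1/2}\}^m$, all independent. Split $v_i$ into $T$ blocks $v_{i,t}\in\mathbb R^d$, and set

$$K^{ij}_t\equiv M\sqrt T\,\chi_i\,\xi_{ij}\,v_{i,t}.$$

These forces have norm at most $M$. Given trajectories, let $Y_i\in\mathbb R^m$ list the increments of particle $i$ divided by $\sigma\sqrt\alpha$. Define

$$\psi(y,v)=\frac{\mathbf 1\{y\in\mathcal Y,\ \langle y,v\rangle\le-R\}}{q(y)}\le n^{1-\delta},\qquad V=\sum_i\chi_i\,\psi(Y_i,v_i),$$

with $\psi=0$ off $\mathcal Y$. Let $\mathcal A$ be the set of trajectories for which both of the following hold:

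- at least $(1-2\delta)n$ indices satisfy $\chi_i=0$ and $Y_i\in\mathcal Y$;
- $V\le n\exp(-(1-2\delta)\delta\theta R)$.

*The true system.* Given the instance, the $Y_i$ are independent with laws $\mathcal N(\theta\chi_i\bar\xi_iv_i,I_m)$, where $\bar\xi_i=\frac1n\sum_j\xi_{ij}$. The first condition holds with probability tending to one, by Lemma 6.1 and the law of large numbers.

Let $G$ be standard Gaussian. Both its law and $q$ are invariant under sign changes of coordinates. So $\mathbb E\psi(G,v)$ does not depend on $v$, and averaging over $v$ shows that it is at most one.

With probability tending to one, $\bar\xi_i\ge(1-\delta)\delta$ for all $i$. Fix such an instance and an index with $\chi_i=1$. On $\{\langle y,v_i\rangle\le-R\}$, the density of $Y_i$ relative to $G$ is at most $\exp(-(1-\delta)\delta\theta R)$. Thus $\mathbb EV\le n\exp(-(1-\delta)\delta\theta R)$. By Markov's inequality, the second condition fails with probability at most $\exp(-\delta^2\theta R)\to0$.

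*The simulator.* Now compute $Y_i$ from $\hat X$. Let $J$ be the $\mathcal H$-measurable set of rows in which all opened entries vanish and $Y_i\in\mathcal Y$. If $\hat X\in\mathcal A$, then $|J|\ge(1-2\delta)n$. We may therefore work on the $\mathcal H$-measurable event

$$|J|\ge(1-2\delta)n,\qquad N\le(1-\eta)nB_0 .$$

For $i\in J$, conditionally on $\mathcal H$, the vector $v_i$ is still uniform and independent of $\chi_i$. Hence $\mathbb E[\psi(Y_i,v_i)\mid\mathcal H]=1$. Moreover,

$$\mathbb P(\chi_i=1\mid\mathcal H)=\frac{\delta(1-\delta)^{N_i}}{1-\delta+\delta(1-\delta)^{N_i}}\ge\delta(1-\delta)^{N_i}.$$

Let $\mu$ be the conditional mean of $V_J=\sum_{i\in J}\chi_i\psi(Y_i,v_i)$. We use Jensen's inequality, the bound $1-\delta\ge\exp(-\delta/(1-\delta))$, the identity $B_0=\theta R/(1-\delta)$, and (7.2). Together they give

$$\mu\ge\delta|J|(1-\delta)^{N/|J|}\ge\frac{\delta n}{2}\exp\big(-(1-3\delta)\delta\theta R\big)\ge\frac\delta2\,n^{1-\delta/2}.$$

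The summands are conditionally independent and lie in $[0,n^{1-\delta}]$, so $\mathrm{Var}(V_J\mid\mathcal H)\le n^{1-\delta}\mu$. By Chebyshev's inequality, $V\ge V_J\ge\mu/2$ with conditional probability $1-O(n^{-\delta/2})$. Since $\theta R\to\infty$, this violates the second condition of $\mathcal A$ for large $n$. This proves (7.1). ∎

### 7.2. Proof in Case (b)

Choose $\delta>0$ with $(1+\delta)(1-\eta+2\delta)<1$, and put $\nu=\delta\theta^2$.

*The instance.* Let $(1+\mu_i)/2$ be independent Beta$(\nu/2,\nu/2)$ variables, so that $\mathbb E\mu_i^2\le1/\nu$ and $\mathbb E\mu_i^4\le3/\nu^2$. Given these, let $\xi_{ij}$ be independent signs with means $\mu_i$. Set $K^{ij}_t\equiv M\xi_{ij}\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Define

$$Y_i=\frac{\langle X^i_T,\mathbf e_1\rangle}{\sigma\sqrt{\alpha T}},\qquad U_i=\theta\mu_i,\qquad\mathcal A=\{\|Y-U\|^2\le(1+\delta)n\}.$$

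*The true system.* Here $Y_i=\theta\bar\xi_i+G_i$ with independent standard Gaussians $G_i$. Since $\theta^2\,\mathbb E(\bar\xi_i-\mu_i)^2\le\theta^2/n\to0$, we have $\mathbb P(X\in\mathcal A)\to1$.

*The simulator.* Given $\mathcal H$, the variables $(1+\mu_i)/2$ are independent and Beta distributed, with parameters summing to $\nu+N_i$. Put $\hat\mu_i=\mathbb E[\mu_i\mid\mathcal H]$ and $\Xi_i=\theta(\mu_i-\hat\mu_i)$. Then

$$s_i^2:=\mathbb E[\Xi_i^2\mid\mathcal H]=\frac{\theta^2(1-\hat\mu_i^2)}{\nu+N_i+1}\le\frac1\delta .$$

Conditional independence and $\mathbb E\,\Xi_i^4\le48/\delta^2$ give $\|\Xi\|^2=\sum_is_i^2+o_{\mathbb P}(n)$. Also $\mathbb E\sum_i\hat\mu_i^2\le n/\nu=o(n)$. By convexity, on $\{N\le(1-\eta)n\theta^2\}$,

$$\|\Xi\|^2\ge\frac{n\theta^2}{\nu+1+N/n}-o_{\mathbb P}(n)\ge\frac{n}{1-\eta+2\delta}-o_{\mathbb P}(n).$$

The vector $x=Y-\theta\hat\mu$ is $\mathcal H$-measurable. Let $\omega$ be a unit vector parallel to it. Then

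$$\|Y-U\|^2=\|x-\Xi\|^2\ge\|\Xi\|^2-\langle\omega,\Xi\rangle^2,\qquad\mathbb E\langle\omega,\Xi\rangle^2=\mathbb E\sum_i\omega_i^2s_i^2\le1/\delta .$$

By the choice of $\delta$, the probability that both $\hat X\in\mathcal A$ and $N\le(1-\eta)n\theta^2$ tends to zero. This proves (7.1) and completes the proof of Theorem 4.3. ∎
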